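# Sampling Thresholds for Exact Completion by TV–Tikhonov Tensor Factorization with Random Piecewise Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries are needed for exact completion by low-tubal-rank factorization with total variation (TV) and Tikhonov penalties on the factors. We consider global minimizers of the noiseless interpolation model with a small Tikhonov weight. The target has side length of order $n$ and tubal rank $r$. Its factors have independent sparse increments, with symmetric, light-tailed jumps that are Laplace scale mixtures or are sufficiently rare. The required number of samples depends on the width $w$ of the fitted factors. It is $n$ for $w=r$, it is $w^{1/3}n^{4/3}$ for widths between a power of $\log n$ and $\sqrt n$, and it is $n^{3/2}$ for all larger widths. The bounds match up to factors polynomial in $\log n$, the rank, the tube length and the sparsity parameter. Above the threshold, with high probability, every global minimizer recovers the tensor, its rank and its factors. Below it, with high probability, no global minimizer recovers the tensor.

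**Keywords** Tensor completion · Tensor factorization · Total variation · Exact recovery · Overestimated rank

**Mathematics Subject Classification** 15A69 · 90C26 · 94A12

## 1 Introduction

Color images, videos and multispectral images are naturally stored as tensors, and low-rank tensor completion seeks to restore them from a subset of their entries. A widely used notion of rank comes from the $t$-product [8], which multiplies third-order tensors as matrices whose entries are tubes under circular convolution. The tubal rank of a tensor is the smallest inner dimension of a factorization $\mathcal B*\mathcal C$. Exact completion by the associated nuclear norm was analyzed in [15], and direct fitting of the two factors was proposed in [16].

Lin, Ng and Zhao [9] observed that the factors of imaging data are smooth and have a physical meaning. They added TV and Tikhonov penalties to both factors and proved that proximal alternating minimization (PAM) converges to a critical point. Their theorem does not say whether the model recovers the tensor or the factors. Nor does it describe the effect of the inner dimension, or *width*, which is chosen without knowing the rank.

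Existing recovery theory treats other models. Wang et al. [12] proved exact completion for a convex penalty on the gradient of the whole tensor, and Cao et al. [3] obtained error bounds for nonconvex gradient penalties. Haeffele and Vidal [5] gave conditions for global optimality in factorizations with TV penalties. For fully observed matrices, identification of sparse factors has been studied through local $\ell_1$ optimality [4,13], linear programming [11] and volume criteria [6]. For factorization with a Tikhonov penalty alone, Zhang [14] showed that the restricted isometry threshold for recovery at global minima does not depend on the width.

We determine the sampling threshold of the interpolation form of the model in [9], for a small Tikhonov weight and the random factors of Sect. 2.2. Here the width matters. Let $r$ be the true rank, $n_3$ the tube length and $\theta$ the jump probability. Up to fixed powers of $K=rn_3\log n/(\theta(1-\theta))$, the thresholds are as follows, where $C_0$ is a constant.

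| Width $w$ | Samples necessary and sufficient |
|---|---|
| $w=r$ | $n$ |
| $K^{C_0}\le w\le\sqrt n$ | $w^{1/3}n^{4/3}$ |
| $w\ge\sqrt n$ | $n^{3/2}$ |

Thus, for fixed $r,n_3,\theta$, a polylogarithmic overestimate of the rank costs a polynomial factor in samples. This cost stops growing at width $\sqrt n$. Above the threshold, the surplus components vanish and the others are the true factors, up to permutation, shift and scaling. The lower bounds concern this model and are not information-theoretic.

The proof uses a covering estimate for sums of products of bounded variation, and a comparison of finite differences at different lags. The initial localization uses a quantitative form of Ivanov's Gaussian cone argument for projections of the cross-polytope [7].

Sect. 2 describes the model and the assumptions. Sect. 3 proves recovery above the threshold, Sect. 4 proves failure below it, and Sect. 5 discusses the scope of the results.

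## 2 The Model and the Assumptions

We regard a tensor as a matrix of tubes indexed by $\mathbb Z/n_3\mathbb Z$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, and $\|\mathcal A*\mathcal Z\|_1\le\|\mathcal A\|_1\|\mathcal Z\|_1$. The spectral norm of a matrix is $\|\cdot\|$, and a *contraction* is a matrix of spectral norm at most one. Replacing each tube by its circulant matrix gives $\operatorname{circ}(\mathcal A)$, and turns the $t$-product into the matrix product.

### 2.1 The Completion Model

Let $\mathcal B\in\mathbb R^{(n+1)\times w\times n_3}$ and $\mathcal C\in\mathbb R^{w\times(n+1)\times n_3}$, with spatial indices $0,\dots,n$. The pair $(\mathcal B(:,k),\mathcal C(k,:))$ is the $k$th *component*. Define

$$(\nabla_\ell\mathcal B)(i,:)=\ell^{-1/2}\big(\mathcal B(i+\ell,:)-\mathcal B(i,:)\big),\qquad 0\le i\le n-\ell,$$

and define $\mathcal C\nabla_\ell$ in the same way along the second mode. Put

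$$\mathrm{TV}(\mathcal B,\mathcal C)=\|\nabla_1\mathcal B\|_1+\|\mathcal C\nabla_1\|_1,\qquad J(\mathcal B,\mathcal C)=\mathrm{TV}(\mathcal B,\mathcal C)+\frac\kappa2\big(\|\mathcal B\|_2^2+\|\mathcal C\|_2^2\big).$$

Apart from a box constraint on $\mathcal X$, the image model of [9], with Tikhonov parameter $\mu=\kappa\alpha$, is

$$\min_{\mathcal X,\mathcal B,\mathcal C}\ \tfrac12\|\mathcal X-\mathcal B*\mathcal C\|_2^2+\alpha J(\mathcal B,\mathcal C)\quad\text{s.t. }\mathcal X=\mathcal M\text{ on }\Omega.\tag{2.1}$$

For exact data we study its limit as $\alpha\to0$:

$$\min_{\mathcal B,\mathcal C}\ J(\mathcal B,\mathcal C)\quad\text{s.t. }\mathcal B*\mathcal C=\mathcal M\text{ on }\Omega.\tag{2.2}$$

If $\kappa>0$ and (2.2) is feasible, minimizers exist by coercivity. Both $J$ and the product are unchanged by permuting components, negating both halves of a component, or shifting the tubes of its two halves cyclically in opposite directions. We call compositions of these operations *symmetries*.

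### 2.2 The Random Factors and the Sampling

Let $\xi$ be a symmetric random variable with $\mathbb E|\xi|=1$ and $(\mathbb E|\xi|^q)^{1/q}\le q^c$ for some $c$ and all $q\ge2$. Let $0<\theta<1$, and set

$$R=rn_3,\qquad K=\frac{R\log n}{\theta(1-\theta)},\qquad \varepsilon=K^{-C_0}.$$

Here $C_0$ is a sufficiently large constant depending only on the law of $\xi$. We make the following assumptions throughout.

**H1.** $\mathcal M=\mathcal B^\star*\mathcal C^\star$, where the factors have width $r$. Their slices at spatial index $0$ are deterministic, with entries of magnitude at most $K\sqrt n$. The entries of $\nabla_1\mathcal B^\star$ and $\mathcal C^\star\nabla_1$ are independent copies of $\delta\xi/\theta$, where $\delta$ is Bernoulli($\theta$) and independent of $\xi$.

**H2.** Either (A) $\xi=\sigma z$, where $z$ has density $e^{-|z|}/2$ and $\sigma\ge0$ is independent of $z$, or (B) $\theta\le1/(C_0\log K)$.

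**H3.** Each entry belongs to $\Omega$ with probability $p$, independently of the other entries and of the factors. Moreover, $w\ge r$, $n\ge\varepsilon^{-2}$ and $0<\kappa\le\varepsilon n^{-3/2}$.

By Bernstein's theorem, case (A) includes the densities proportional to $\exp(-a|s|^\beta)$ with $0<\beta\le1$. Case (B) admits Gaussian and $\pm1$ jumps. The normalization is only a convention, since multiplying $\mathcal M$ by $s^2$ amounts to replacing $\kappa$ by $\kappa/s$.

The threshold will be

$$p_\star=\begin{cases}1/n,&w=r,\\ \bar p,&w>r,\end{cases}\qquad\text{where}\quad \bar p=\bar w^{1/3}n^{-2/3},\quad \bar w=\min\{w,\sqrt n\}.\tag{2.3}$$

**Convention.** The symbols $\lesssim$ and $O(\cdot)$ hide factors $K^C$. The exponent $C$ may change between occurrences, but depends only on the law of $\xi$ and never on $C_0$. Hence $O(\varepsilon^a)$, for fixed $a>0$, is smaller than any prescribed $K^{-C}$ once $C_0$ is large. "With high probability" means with probability at least $1-n^{-2}$.

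For $\lambda\in[1/2,2]^r$, obtain $(\mathcal B^\lambda,\mathcal C^\lambda)$ by multiplying the halves of the $k$th true component by $\lambda_k$ and $1/\lambda_k$, and appending $w-r$ zero components. For a given pair $(\mathcal B,\mathcal C)$, write

$$\mathcal E=\mathcal B*\mathcal C-\mathcal M,\qquad T(\lambda)=\mathrm{TV}(\mathcal B-\mathcal B^\lambda,\mathcal C-\mathcal C^\lambda).$$

Finally, let $\phi(\mathcal Z)$ be the sum of $\min\{|s|,1\}$ over the entries $s$ of $\mathcal Z$. This function is subadditive. Consequently, if $\mathcal A$ has $d$ rows and entries $O(1)$, then

$$\phi(\mathcal A*\mathcal Z)\lesssim d\,\phi(\mathcal Z),\tag{2.4}$$

and similarly for multiplication on the right.

## 3 Exact Recovery Analysis

We use two combinatorial results.

**Lemma 1**

(i) ([2]) *Suppose that each element of a finite set belongs to at most $\tau$ members of a family of subsets. Any real numbers $x_e$ can be rounded up or down to integers $y_e$ so that $|\sum_{e\in S}(x_e-y_e)|\le\tau$ for every member $S$.*

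(ii) ([10]) *A list of $N$ real polynomials of degree at most $d$ in $k$ variables has at most $\binom{Nd+k}{k}$ zero patterns.*

### 3.1 Factorizations of Arbitrary Width

**Lemma 2** *Let $UV^T=PQ^T$, where $P$ and $Q$ each have $R$ linearly independent columns. There are a matrix $F$ with $R$ orthonormal rows and an invertible $M$ such that $UF^T=PM^T$ and $VF^T=QM^{-1}$.*

**Proof** Let $A$ be the row space of $U$. The orthogonal complement of $A\cap\ker V$ in $A$ has dimension $\operatorname{rank}(VU^T)=R$. Take an orthonormal basis of it as the rows of $F$. Then $u-F^TFu\in\ker V$ for $u\in A$, so $(UF^T)(VF^T)^T=PQ^T$. Two rank factorizations of a matrix differ by an invertible matrix. $\square$

For a contraction $F$ with $R$ rows, rank $R$ and columns $f_j$, define

$$|x|_F=\min\{\|a\|_1:Fa=x\},\qquad d(F)=\min_{|S|=R}\sum_{j\in S}(1-\|f_j\|_2^2).$$

From now on, $z\in\mathbb R^R$ has independent coordinates with density $e^{-|s|}/2$. The first half of the next proof is the argument of [7], with a deficit term retained.

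**Lemma 3** *For every invertible $M$, we have $\mathbb E|Mz|_F\ge R|\det M|^{1/R}e^{d(F)/(6R)}$.*

**Proof** Triangulate the boundary of $Z=\operatorname{conv}\{\pm f_j\}$ without new vertices. The vertex matrix $A$ of a simplex consists of signed columns of $F$ with distinct indices, so $A^TA\preceq I$. Let $\zeta$ consist of the absolute values of $R$ independent standard Gaussians. Then $\mathbb E\zeta\zeta^T\succeq(1-2/\pi)I\succeq I/3$. By a change of variables and Jensen's inequality, the cone $A\mathbb R_+^R$ has Gaussian measure

$$2^{-R}|\det A|\,\mathbb E e^{\zeta^T(I-A^TA)\zeta/2}\ge2^{-R}|\det A|e^{d(F)/6}.$$

These measures sum to one. Therefore $R!\operatorname{vol}Z\le2^Re^{-d(F)/6}$.

Put $s=\mathbb E|Mz|_F/R$. The entropy of $Mz$ is $R\log(2e)+\log|\det M|$. By Gibbs' inequality for the density $e^{-|x|_F/s}/(s^RR!\operatorname{vol}Z)$, it is at most $R+R\log(2s)-d(F)/6$. Rearranging proves the claim. $\square$

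### 3.2 Properties of the Random Factors

Let $P=\operatorname{circ}(\nabla_1\mathcal B^\star)$ and $Q=\operatorname{circ}(\mathcal C^\star\nabla_1)^T$. We denote their rows by $x$ and $y$, and write $\mathbb E_n$ for the average over the $nn_3$ rows. Put $t=\varepsilon^{1/16}$. For any contraction $F$ with $R$ rows, define

$$N_F(x)=\min\{\|a\|_1+\|b\|_1:x=Fa+tb\}.$$

Thus $\|x\|_2\le N_F(x)\le\|x\|_1/t$. Given an integer $m$, a *block of lag $\ell$* is a set $\{i,i+\ell,\dots,i+(m-1)\ell\}$ with $i\ge0$ and $i+m\ell\le n$.

**Lemma 4** *There is an integer $m\lesssim1$ such that the following statements, and their counterparts for $\mathcal C^\star$, hold with high probability.*

(a) *$\|\nabla_\ell\mathcal B^\star\|_\infty\lesssim1$ for all $\ell$, and $\|\mathcal B^\star\|_\infty\lesssim\sqrt n$.*

(b) *For each block $I$ of lag $\ell$, the $m\times R$ unfolding of $(\nabla_\ell\mathcal B^\star)(I,:)$ has rank $R$. This tensor has a left inverse under $*$ with entries of magnitude at most one.*

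(c) *$\mathbb E_n|x_k|=1+O(\varepsilon)$ for all $k$. For all $g\in\mathbb R^R$,*
$$\mathbb E_n|\langle g,x\rangle|\ge(1-O(\sqrt\varepsilon))\|g\|_2+K^{-1}(\|g\|_2-\|g\|_\infty).$$

(d) *If $a>0$ and $g_k=0$, then $\mathbb E_n|ax_k+\langle g,x\rangle|\ge a\mathbb E_n|x_k|+K^{-1}\|g\|_2$.*

(e) *$\mathbb E_nN_F(Mx)\ge\mathbb EN_F(Mz)-O(t\|M\|)$ for all contractions $F$ and all $R\times R$ matrices $M$.*

**Proof** By Khintchine's and Minkowski's inequalities, each entry of $\nabla_\ell\mathcal B^\star$ has $L^q$ norm at most $q^{c+1/2}/\theta$. Taking $q=40\log n$ shows that it exceeds $K^C$ in magnitude with probability at most $n^{-40}$. This proves (a). Truncation at this level changes the means below by $O(n^{-10})$, so Hoeffding's inequality is available.

In (b), the rows of the unfolding are independent, with covariance $vI$ for some $v\ge1$. Their empirical second moment differs from $vI$ by $O(m^{-1/2})$, simultaneously for all blocks. For a suitable $m\lesssim1$, all singular values of the unfolding are therefore at least one. The associated matrix with circulant blocks is a stack of column-permuted copies of the unfolding. Its pseudoinverse also has circulant blocks and has norm at most one. This proves (b).

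We next compare distributions. Put $\theta'=\theta$ in case (A) and $\theta'=1/2$ in case (B). Let $x'_k=\delta'_kz_k/\theta'$, with independent Bernoulli($\theta'$) variables $\delta'_k$. Every seminorm $N\le b\|\cdot\|_1$ satisfies

$$\mathbb EN(x)+bR\sqrt\varepsilon\ \ge\ \mathbb EN(x')\ \ge\ \mathbb EN(z).\tag{3.1}$$

Jensen's inequality gives the second inequality, and also the first in case (A). In case (B), clip $x'_k$ to $[-1/\theta,1/\theta]$, obtaining $x''_k$. The $L^1$ error is $e^{-1/(2\theta)}\le\sqrt\varepsilon$. For a convex function $f$ with even part $f_e$, symmetry and $\mathbb E|x''_k|\le1$ give

$$\mathbb Ef(x''_k)\le(1-\theta)f(0)+\theta f_e(1/\theta)\le\mathbb Ef(x_k).$$

Applying this to one coordinate at a time proves (3.1).

A Laplace variable is a Gaussian scale mixture. Jensen's inequality in the scales therefore gives $\mathbb E|\langle g,z\rangle|\ge\|g\|_2$. For a unit vector $g$, put $Y=\sum_kg_k^2\delta'_k$. Since $\sqrt Y\ge Y+Y(1-Y)/2$,

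$$\mathbb E|\langle g,x'\rangle|\ge\frac{\mathbb E\sqrt Y}{\theta'}\ge1+\frac{1-\theta'}2\Big(1-\sum_kg_k^4\Big)\ge1+\frac{1-\|g\|_\infty}K.\tag{3.2}$$

For each fixed tube position, the corresponding $n$ rows of $P$ are independent. Consider functions bounded by $O(b)$, $b\ge1$, on the truncated range, which depend on $d$ parameters in $[-1,1]$ with a Lipschitz constant polynomial in $n$. Hoeffding's inequality and a net show that their empirical and true means differ uniformly by $O(b\sqrt{d/n})$. Together with (3.1) and (3.2), this proves (c).

For (d), use

$$|ax_k+s|\ge a|x_k|+\operatorname{sign}(x_k)s+\mathbf 1_{\{x_k=0\}}|s|,\qquad s=\langle g,x\rangle.$$

The last two terms have total mean at least $(1-\theta)(1-O(\sqrt\varepsilon))\|g\|_2$, and the same uniform estimate applies.

For (e), normalize $\|M\|=1$. Columns with $\|f_j\|_1\le t$ can be deleted without changing $N_F$. At most $R^2/t^2$ columns remain, because $\sum_j\|f_j\|_2^2\le R$. Also,

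$$|N_F(x)-N_{F'}(x)|\le t^{-2}\|x\|_1\max_j\|f_j-f'_j\|_1.$$

The uniform estimate thus gives an error $O(t^{-2}n^{-1/2})$. Both this error and the error in (3.1) are $O(t)$. $\square$

For the rest of Sect. 3, fix factors satisfying Lemma 4. By (b), $\mathcal M$ has tubal rank $r$.

### 3.3 Localization

**Lemma 5** *Suppose that $\mathrm{TV}(\mathcal B,\mathcal C)\le2Rn+O(\varepsilon n)$ and $\phi(\mathcal E)\lesssim\varepsilon n^2$. Then, after a symmetry, $T(\mathbf 1)\lesssim\varepsilon^{1/64}n$.*

**Proof** Let $U=\operatorname{circ}(\nabla_1\mathcal B)$ and $V=\operatorname{circ}(\mathcal C\nabla_1)^T$, with rows $u$ and $v$. The hypotheses give

$$\mathbb E_n\|u\|_1+\mathbb E_n\|v\|_1\le2R+O(\varepsilon),\qquad\phi(UV^T-PQ^T)\lesssim\varepsilon n^2.\tag{3.3}$$

Wherever $\|u\|_1>t^{-2}$, replace that row of both $U$ and $P$ by zero. Treat $V$ and $Q$ likewise, and mark the results by tildes. Only a fraction $O(t^2)$ of the rows changes. By Lemma 4(a),(c), $\tilde P$ and $\tilde Q$ still have rank $R$.

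The matrix $\tilde U\tilde V^T-\tilde P\tilde Q^T$ has entries $O(t^{-4})$, so its squared Frobenius norm is $O(t^{-8}\varepsilon n^2)=O(t^8n^2)$. Write it as $E_1E_2^T$ with $\|E_1\|,\|E_2\|\lesssim t^2\sqrt n$. Apply Lemma 2 to $(\tilde U,E_1)$ and $(\tilde V,-E_2)$, and retain the first $wn_3$ columns of the resulting matrix. This gives a contraction $F$ and an invertible $M$ such that

$$\mathbb E_n\|F\tilde u-M\tilde x\|_2+\mathbb E_n\|F\tilde v-M^{-T}\tilde y\|_2\lesssim t^2.\tag{3.4}$$

Since $N_F(F\tilde u)\le\|u\|_1$, Lemma 4(e) yields

$$\|M\|\le\mathbb EN_F(Mz)\le\mathbb E_n\|u\|_1+O(t)(1+\|M\|).$$

The same holds for $M^{-T}$ and $v$. Hence $\|M\|,\|M^{-1}\|\lesssim1$, and

$$\mathbb EN_F(Mz)+\mathbb EN_F(M^{-T}z)\le2R+O(t).$$

Apply Lemma 3 to $F'=(F,tI)/\sqrt{1+t^2}$, for which $|\cdot|_{F'}=\sqrt{1+t^2}\,N_F$. The determinants of $M$ and $M^{-T}$ are reciprocal, so $2Re^{d(F')/(6R)}\le2R+O(t)$. Thus $d(F')\lesssim t$. In particular, there is a set $S$ of $R$ column indices of $F$ with $1-\|f_j\|_2^2\lesssim t$. For $j\in S$,

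$$\|e_j-F^Tf_j\|_2^2\le e_j^T(I-F^TF)e_j\lesssim t.$$

Put $g_j=M^Tf_j$ and $h_j=M^{-1}f_j$. By the last inequality and (3.4), for $j,j'\in S$,

$$\mathbb E_n|\tilde u_j-\langle g_j,x\rangle|+\mathbb E_n|\tilde v_j-\langle h_j,y\rangle|\lesssim\sqrt t,\qquad\langle g_j,h_{j'}\rangle=\delta_{jj'}+O(\sqrt t).\tag{3.5}$$

In particular, $\|g_j\|_2+\|h_j\|_2\ge2-O(\sqrt t)$. Insert (3.5) and Lemma 4(c) into (3.3). It follows that each of

$$\|g_j\|_2+\|h_j\|_2-2,\qquad\|g_j\|_2-\|g_j\|_\infty,\qquad\mathbb E_n\|u-\tilde u\|_1+\mathbb E_n\|v-\tilde v\|_1$$

is $O(\sqrt t)$. Moreover,

$$\|g_j-h_j\|_2^2\le(\|g_j\|_2+\|h_j\|_2)^2-4\langle g_j,h_j\rangle\lesssim\sqrt t.$$

So $g_j$ and $h_j$ are within $O(t^{1/4})$ of the same signed coordinate vector. By (3.5), all $R$ coordinates occur.

Columns of $U$ list the cyclic shifts of the lateral slices of $\nabla_1\mathcal B$, and columns of $V$ list the opposite shifts for $\mathcal C\nabla_1$. Each true component is therefore within TV distance $O(t^{1/4}n)$ of a signed shift of a fitted component. One fitted component cannot serve two true components. Otherwise $\mathbb E_n|x_k\pm x_{k'}|\lesssim t^{1/4}$ for some $k\ne k'$, contrary to Lemma 4(c).

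The $r$ matched components have total variation at least $2Rn-O(t^{1/4}n)$. By (3.3), the others together have total variation $O(t^{1/4}n)$. $\square$

### 3.4 The Effect of Sampling

The use of discrepancy bounds to approximate measures on rectangles, as in the next proof, is a known technique; see [1].

**Lemma 6** *Let $p\ge\varepsilon^{-1}n^{-2/3}$. With high probability, for every feasible pair in (2.2), every $\lambda\in[1/2,2]^r$ with $T=T(\lambda)\le n^2/2$, and every $\eta\ge1$,*

$$\|\mathcal E\|_\infty\lesssim T\sqrt n+T^2,\qquad\phi(\mathcal E)\lesssim\frac{wn}p,\qquad\phi(\mathcal E/\eta)\lesssim\frac Tp\sqrt{\frac n\eta}.\tag{3.6}$$

**Proof** We treat each frontal slice $E$ of $\mathcal E$ separately. Let $B^\star$ and $C^\star$ be the $(n+1)\times R$ and $R\times(n+1)$ unfoldings of the true factors. Let $\mathscr S(s_1,s_2)$ consist of the matrices

$$\Xi C^\star+B^\star\Upsilon+\sum_{j\le wn_3}b_jc_j^T\tag{3.7}$$

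with the following properties. The columns of $\Xi$, the rows of $\Upsilon$, and all $b_j,c_j$ vanish at index $0$. The variations of the columns of $\Xi$ and rows of $\Upsilon$ sum to at most $s_1$. Those of all the $b_j,c_j$ sum to at most $s_2$.

Expand $\mathcal B*\mathcal C$ about $(\mathcal B^\lambda,\mathcal C^\lambda)$, and subtract from each perturbation its value at index $0$. This gives

$$E=E_0+a\mathbf 1^T+\mathbf 1b^T,\qquad E_0\in\mathscr S(2T,2T),\tag{3.8}$$

for some vectors $a,b$.

*Covering.* For $s_1,s_2\le2n^3$, we claim that $\mathscr S(s_1,s_2)$ has a cover of radius $1/8$ in $\|\cdot\|_\infty$, with cardinality $N$ satisfying

$$\log N\lesssim H(s_1,s_2):=\min\{wn,\ 1+(s_1+s_2)\sqrt n\}.\tag{3.9}$$

Discard zero products, and rescale the others so that $b_j$ and $c_j$ have the same variation $v_j$. Then $\sum_jv_j\le s_2$, and the entries of $b_j,c_j$ are bounded by $v_j$. Rounding all free entries in (3.7) toward zero, to multiples of $n^{-4}$, proves $\log N\lesssim wn$.

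For the other bound, note that $\mathbb Z^d$ has at most $(2d+1)^s$ vectors of $\ell_1$ norm at most $s$. We approximate three parts of (3.7), each within $1/32$.

First, write each column of $\Xi$ and row of $\Upsilon$ as the difference of its increasing and decreasing variations. Round both down to multiples of $K^{-C}n^{-1/2}$. In this unit, the increments are integers of total magnitude $O(s_1\sqrt n)$. Their contribution to $\log N$ is $O(s_1\sqrt n)$.

Second, at most $s_2/\sqrt n$ products have $v_j>\sqrt n$. Rounding their entries to multiples of $n^{-4}$ contributes $O(s_2\sqrt n)$.

Third, the remaining products sum to a matrix whose entries are rectangular partial sums of its mixed difference $W$. Here $\|W\|_1\le\sum_{v_j\le\sqrt n}v_j^2\le s_2\sqrt n$. Pad the side length to a power of two and put $\tau=(\log_2n+2)^2$. Each cell lies in at most $\tau$ dyadic rectangles, and each partial-sum rectangle is a disjoint union of at most $\tau$ of them. Apply Lemma 1(i) to the positive and negative parts of $64\tau^2W$. After rescaling, every partial sum has error at most $1/32$. The whole square is dyadic, so the two integer arrays have total mass $O(1+s_2\sqrt n)$. This proves (3.9).

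*Removing the additive terms.* By coupling, the observed set in this slice contains two independent Bernoulli($p/2$) sets $\Omega_1,\Omega_2$. With high probability, for every $(i,j)$ there are $i',j'$ with

$$(i,j'),\ (i',j'),\ (i',j)\in\Omega_1.$$

Indeed, row $i$ and column $j$ each have at least $pn/4$ other sampled positions, and the resulting rectangle is missed with conditional probability at most $\exp(-p^3n^2/32)$. Choose $i',j'$ using only $\Omega_1$, and define

$$(\mathscr LZ)_{ij}=Z_{ij}-Z_{ij'}+Z_{i'j'}-Z_{i'j}.$$

Feasibility and (3.8) imply $E=\mathscr LE=\mathscr LE_0$. Since $\|\mathscr LZ\|_\infty\le4\|Z\|_\infty$, the first bound in (3.6) follows.

*Counting large errors.* Let $s_1,s_2\le2n^3$ range over multiples of $n^{-1/2}$, and let $Y$ range over the corresponding cover. If the set $\{|\mathscr LY|>1/2\}$ has more than $2(\log N+12\log n)/p$ positions, then $\Omega_2$ misses it with probability at most $n^{-12}/N$. With high probability, none of these large sets is missed in any slice.

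If $\mathscr LE_0$ vanishes on $\Omega_2$ and $\|E_0-Y\|_\infty\le1/8$, then $\{|\mathscr LY|>1/2\}$ is missed and contains $\{|\mathscr LE_0|>1\}$. Rounding $s_1,s_2$ upward, we obtain

$$\#\{|\mathscr LE_0|>1\}\lesssim H(s_1,s_2)/p\tag{3.10}$$

for all $s_1,s_2\le n^3$ and all such $E_0\in\mathscr S(s_1,s_2)$. Applying (3.10) to $nE_0$ proves the second bound in (3.6), because entries smaller than $1/n$ contribute $O(n)$.

For the third bound, put $s=2T/\sqrt\eta$ and $E'=E/\eta$. We may assume $s>0$. We have $E_0/(\eta a)\in\mathscr S(s/a,s/\sqrt a)$ for $a>0$. Also $a_+:=\min\{1,\|E'\|_\infty\}\lesssim s\sqrt n$. Hence (3.10) gives

$$\phi(E')=\int_0^{a_+}\#\{|E'|>a\}\,da\lesssim s+\frac1p\int_{s/n^2}^{a_+}\Big(1+\frac{s\sqrt n}a+\frac{s\sqrt n}{\sqrt a}\Big)da\lesssim\frac{s\sqrt n}p.$$

The second integral is omitted if $a_+\le s/n^2$. $\square$

### 3.5 Growth of the Total Variation

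When $p$ is much smaller than $n^{-1/2}$, the last bound in (3.6) is useful only for large $\eta$. The next lemma extracts information about single increments from such a coarse bound. It follows pairs of lags whose product is approximately $\eta^2$.

**Lemma 7** *Suppose that $T(\mathbf 1)\lesssim\varepsilon^{1/64}n$, and let $T$ be the minimum of $T(\lambda)$ over $[1/2,2]^r$. Let $L\le n/(2m)$ be a power of two, and put*

$$\eta=\sqrt L,\qquad D=\frac{\phi(\mathcal E/\eta)+\eta T^2}n.$$

*Then there is $\lambda'\in[1/2,2]^r$ such that*

$$\mathrm{TV}(\mathcal B,\mathcal C)-\mathrm{TV}(\mathcal B^{\lambda'},\mathcal C^{\lambda'})\ge K^{-C}T(\lambda')-O(D).\tag{3.11}$$

**Proof** Let $\lambda$ attain the minimum. The triangle inequality and Lemma 4(c) give $\lambda=\mathbf 1+O(\varepsilon^{1/64})$. Restricting to the first $r$ components, put

$$\mathcal P_\ell=\nabla_\ell\mathcal B^\lambda,\quad\mathcal Y_\ell=\nabla_\ell(\mathcal B-\mathcal B^\lambda),\quad\mathcal Q_\ell=\mathcal C^\lambda\nabla_\ell,\quad\mathcal Z_\ell=(\mathcal C-\mathcal C^\lambda)\nabla_\ell.$$

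Consider powers of two $\ell,\ell'\le L$ with $\ell\ell'\in\{L,2L\}$. Expansion gives

$$\mathcal W_{\ell,\ell'}:=\mathcal Y_\ell*\mathcal Q_{\ell'}+\mathcal P_\ell*\mathcal Z_{\ell'}=\nabla_\ell\mathcal E\nabla_{\ell'}-\nabla_\ell(\mathcal B-\mathcal B^\lambda)*(\mathcal C-\mathcal C^\lambda)\nabla_{\ell'},$$

where the last product includes all $w$ components. Since $\|\nabla_\ell\mathcal A\|_1\le\sqrt\ell\|\nabla_1\mathcal A\|_1$, we have $\phi(\mathcal W_{\ell,\ell'})\le4nD$.

Choose $i,j$ independently and uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$. Let $I_\ell$ and $J_\ell$ be the blocks of lag $\ell$ starting at $i$ and $j$. A given index lies in a given one of these blocks with probability at most $2m/n$. By Markov's inequality, some choice satisfies all of

$$\phi(\mathcal W_{\ell,\ell'}(I_\ell,J_{\ell'}))\lesssim D/n,\qquad\|\mathcal Y_1(I_1,:)\|_1\lesssim T/n,$$
$$\phi(\mathcal W_{1,L}(:,J_L))+\phi(\mathcal W_{L,1}(I_L,:))\lesssim D.$$

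By Lemma 4(b), $\mathcal P_\ell(I_\ell,:)$ has a left inverse $\mathcal P_\ell^+$, and $\mathcal Q_\ell(:,J_\ell)$ has a right inverse $\mathcal Q_\ell^+$, both with entries $O(1)$. Define

$$\mathcal G_\ell=\mathcal P_\ell^+*\mathcal Y_\ell(I_\ell,:),\qquad\mathcal H_\ell=\mathcal Z_\ell(:,J_\ell)*\mathcal Q_\ell^+.$$

Then $\mathcal G_\ell+\mathcal H_{\ell'}=\mathcal P_\ell^+*\mathcal W_{\ell,\ell'}(I_\ell,J_{\ell'})*\mathcal Q_{\ell'}^+$. By (2.4), consecutive members of the chain

$$\mathcal G_1,\ -\mathcal H_L,\ \mathcal G_2,\ -\mathcal H_{L/2},\ \dots,\ \mathcal G_L,\ -\mathcal H_1$$

differ by $O(D/n)$ when measured by $\phi$. The chain has logarithmic length, so the same bound holds between any member and $\mathcal G:=\mathcal G_1$. Also $\|\mathcal G\|_1\lesssim T/n$.

Put $\mathcal Y^0=\mathcal Y_1-\mathcal P_1*\mathcal G$ and $\mathcal Z^0=\mathcal Z_1+\mathcal G*\mathcal Q_1$. The identities

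$$\mathcal Y_1+\mathcal P_1*\mathcal H_L=\mathcal W_{1,L}(:,J_L)*\mathcal Q_L^+,\qquad\mathcal Z_1+\mathcal G_L*\mathcal Q_1=\mathcal P_L^+*\mathcal W_{L,1}(I_L,:)$$

and (2.4) now give $\phi(\mathcal Y^0)+\phi(\mathcal Z^0)\lesssim D$.

Let $\tau$ be the total variation of the last $w-r$ components, and let $\mathcal I$ be the identity tensor. Apply $|a+b|\ge|a|+|b|-2\min\{|a|,|b|\}$ entrywise, with $a=O(1)$. This yields

$$\mathrm{TV}(\mathcal B,\mathcal C)\ge\|\mathcal P_1*(\mathcal I+\mathcal G)\|_1+\|(\mathcal I-\mathcal G)*\mathcal Q_1\|_1+\|\mathcal Y^0\|_1+\|\mathcal Z^0\|_1+\tau-O(D).$$

Let $\gamma_k=\mathcal G(k,k,0)$, and obtain $\mathcal G'$ from $\mathcal G$ by setting these $r$ entries to zero. By Lemma 4(d), the first two terms on the right sum to at least

$$\sum_k\big[(1+\gamma_k)\|\mathcal P_1(:,k)\|_1+(1-\gamma_k)\|\mathcal Q_1(k,:)\|_1\big]+K^{-C}n\|\mathcal G'\|_1.$$

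Set $\lambda'_k=\lambda_k(1+\gamma_k)\in[1/2,2]$. Replacing $1-\gamma_k$ by $(1+\gamma_k)^{-1}$ costs $O(T^2/n)=O(D)$. With

$$S=n\|\mathcal G'\|_1+\|\mathcal Y^0\|_1+\|\mathcal Z^0\|_1+\tau,$$

the left side of (3.11) is therefore at least $K^{-C}S-O(D)$. Finally, the triangle inequality gives $T(\lambda')\lesssim S+T^2/n$. $\square$

### 3.6 The Recovery Theorem

At the correct width, feasibility already determines the tensor.

**Lemma 8** *If $w=r$ and $p\ge1/(\varepsilon n)$, then with high probability every feasible pair satisfies $\mathcal B*\mathcal C=\mathcal M$.*

**Proof** A frontal slice of $\mathcal E$ has the form $E=BC-B^\star C^\star$, with inner dimension $R$, after the unfoldings are suitably ordered. By Lemma 4(b), any $m+1$ consecutive rows of $B^\star$, or columns of $C^\star$, span $\mathbb R^R$. The following hold in all slices with high probability.

1. Every feasible $E$ has $O(n/p)$ nonzero entries. Indeed, Lemma 1(ii) gives $e^{O(n)}$ possible supports, and a support of size $s$ is missed with probability at most $e^{-ps}$.
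2. For every $g\ne0$, each row has at least $pn/(8m)$ observations in the support of $g^TC^\star$, and similarly for columns. Each such support has size at least $n/(4m)$, and there are at most $(n+2)^R$ of them, so Chernoff's inequality applies.
3. Every set of $s$ rows and $s$ columns contains at most $6ps^2+20s\log n$ observations. This follows from Chernoff's inequality and a union bound.

By property 1 and averaging, there are intervals $I,J$ of length $m+1$ such that $E(I,J)=0$, while $E(I,:)$ and $E(:,J)$ have $O(1/p)$ nonzero entries. The common submatrix on $I\times J$ has rank $R$. After an invertible change of the inner coordinates, we may thus assume that $B(I,:)=B^\star(I,:)$ and $C(:,J)=C^\star(:,J)$.

Let $S$ be the set of rows where $B\ne B^\star$, and $S'$ the set of columns where $C\ne C^\star$. Then $s=\max\{|S|,|S'|\}\lesssim1/p$. By property 2, each row in $S$ has at least $pn/(8m)$ observations in $S'$, and conversely. Property 3 gives $spn/(8m)\lesssim s$. Since $pn\ge1/\varepsilon$, this forces $s=0$. $\square$

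**Theorem 9** (Exact recovery) *Assume H1–H3, and let $p\ge K^{C_0}p_\star$, with $p_\star$ as in (2.3). With probability at least $1-1/n$, there is $\lambda^\star\in[1/2,2]^r$ such that the global minimizers of (2.2) are exactly the images of $(\mathcal B^{\lambda^\star},\mathcal C^{\lambda^\star})$ under the symmetries. In particular, every global minimizer has product $\mathcal M$ and exactly $r$ nonzero components.*

**Proof** First let $w\ge r$ and $p\ge\bar p/\varepsilon$. Work on the events of Lemmas 4 and 6, and let $(\mathcal B,\mathcal C)$ be a minimizer. For every $\lambda\in[1/2,2]^r$, comparison with the rescaled true factors gives

$$\mathrm{TV}(\mathcal B,\mathcal C)-\mathrm{TV}(\mathcal B^\lambda,\mathcal C^\lambda)\le O(\kappa n^2)=O(\varepsilon\sqrt n).\tag{3.12}$$

Thus $\mathrm{TV}(\mathcal B,\mathcal C)\le2Rn+O(\varepsilon n)$ and $T(\mathbf 1)\lesssim n$. By Lemma 6, $\phi(\mathcal E)\lesssim\bar wn/p\le\varepsilon n^2$. After a symmetry, Lemma 5 gives $T(\mathbf 1)\lesssim\varepsilon^{1/64}n$.

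Let $T=\min_\lambda T(\lambda)$. Apply Lemma 7 with $L=1$, and use (3.12) and the second bound in (3.6). After absorbing $T^2/n$, we get

$$T\lesssim\varepsilon\sqrt n+w/p.\tag{3.13}$$

Put $\eta_\star=1/(\bar p^2n)\in[1,n^{1/3}]$. Choose a power of two $L\in[\eta_\star^2,2\eta_\star^2)$, and let $\eta=\sqrt L$. Then $L\le n/(2m)$. The third bound in (3.6) gives

$$\frac{\phi(\mathcal E/\eta)}n\lesssim\frac T{p\sqrt{n\eta}}\le\varepsilon T.$$

If $w\ge\sqrt n$, then $\eta=1$ and $\eta T/n\lesssim\varepsilon^{1/64}$. If $w<\sqrt n$, then (3.13) and $\bar p^3n^2=w$ give

$$\frac{\eta T}n\lesssim\varepsilon n^{-1/6}+\frac{\varepsilon w}{\bar p^3n^2}\lesssim\varepsilon.$$

In both cases $D\lesssim\varepsilon^{1/64}T$, so the error term in (3.11) can be absorbed. Rename the resulting $\lambda'$ as $\lambda$, and now write $T=T(\lambda)$. Optimality yields

$$K^{-C}T+\frac\kappa2\big(\|\mathcal B\|_2^2+\|\mathcal C\|_2^2\big)\le\frac\kappa2\big(\|\mathcal B^\lambda\|_2^2+\|\mathcal C^\lambda\|_2^2\big).\tag{3.14}$$

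It remains to control the constant offsets, which TV does not see. By (3.14), $T\lesssim\sqrt n$ and $\|\mathcal B\|_2,\|\mathcal C\|_2\lesssim n$. Hence $\|\mathcal E\|_\infty\lesssim T\sqrt n$ by (3.6). Put $\mathcal A=(\mathcal B-\mathcal B^\lambda)(0,:)$. Every slice of $\mathcal B-\mathcal B^\lambda$ differs from $\mathcal A$ by at most $T$ entrywise. The $\ell_2$ bound therefore gives $\|\mathcal A\|_\infty,\|\mathcal B(0,:)\|_\infty\lesssim\sqrt n$.

Apply $\nabla_\ell$, with $\ell=\lfloor n/(2m)\rfloor$, along the second mode of

$$\mathcal E(0,:)=\mathcal A*\mathcal C^\lambda+\mathcal B(0,:)*(\mathcal C-\mathcal C^\lambda).$$

This gives $\|\mathcal A*(\mathcal C^\lambda\nabla_\ell)\|_\infty\lesssim T$. By Lemma 4(b), the first $r$ tubes of $\mathcal A$ are $O(T)$. The first $r$ lateral slices of $\mathcal B-\mathcal B^\lambda$ thus have entries $O(T)$, and the same argument applies to $\mathcal C$. Expanding the squares in (3.14) gives

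$$K^{-C}T+\frac\kappa2\big(\|\mathcal B-\mathcal B^\lambda\|_2^2+\|\mathcal C-\mathcal C^\lambda\|_2^2\big)\le O(\kappa n^{3/2}T)=O(\varepsilon T).$$

Consequently $(\mathcal B,\mathcal C)=(\mathcal B^\lambda,\mathcal C^\lambda)$. The function $\lambda\mapsto J(\mathcal B^\lambda,\mathcal C^\lambda)$ is strictly convex, so $\lambda$ is the same for all minimizers.

Finally, let $w=r$ and $p\ge1/(\varepsilon n)$. By Lemma 8, the feasible set is the same as under full observation. The case just proved applies with $p=1$, because $\bar p\le n^{-1/2}\le\varepsilon$. $\square$

**Corollary 10** *On the event of Theorem 9, let $(\mathcal X_\alpha,\mathcal B_\alpha,\mathcal C_\alpha)$ be global minimizers of (2.1), possibly with a box constraint on $\mathcal X$ that $\mathcal M$ satisfies. As $\alpha\to0$ with $\kappa$ fixed, $\mathcal X_\alpha\to\mathcal M$, and the distance of $(\mathcal B_\alpha,\mathcal C_\alpha)$ from the finite set in Theorem 9 tends to zero.*

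**Proof** Let $J_\star$ be the minimum of (2.2). Then

$$\frac1{2\alpha}\|\mathcal X_\alpha-\mathcal B_\alpha*\mathcal C_\alpha\|_2^2+J(\mathcal B_\alpha,\mathcal C_\alpha)\le J_\star.$$

The factors are bounded, the residual tends to zero, and every cluster point minimizes (2.2). $\square$

## 4 Failure Below the Threshold

We now show that surplus components can absorb the error created by smoothing a true factor.

**Theorem 11** (Sharpness) *Assume H1–H3. Let $w=r$ or $w\ge K^{C_0}$, and let $p\le K^{-C_0}p_\star$. With probability at least $1-1/n$, no global minimizer of (2.2) has product $\mathcal M$.*

**Proof** Work on the event of Lemma 4. By the proof of Theorem 9 with $p=1$, the minimum of $J$ among exact factorizations of $\mathcal M$ is attained at some $(\mathcal B^\lambda,\mathcal C^\lambda)$. It suffices to construct a feasible pair with a smaller value.

*The case $w=r$.* With high probability, there are $O(\varepsilon n)$ observations. Keep slice $0$ of $\mathcal B^\star$ and each horizontal slice whose index occurs in $\Omega$. Replace every other slice by the last kept slice, and call the result $\bar{\mathcal B}$. Lemma 4(a) and the Cauchy–Schwarz inequality give $\|\nabla_1\bar{\mathcal B}\|_1\lesssim\sqrt\varepsilon\,n$. The pair $(\varepsilon^{-1/4}\bar{\mathcal B},\varepsilon^{1/4}\mathcal C^\star)$ is feasible and has $J\lesssim\varepsilon^{1/4}n$. On the other hand, $J(\mathcal B^\lambda,\mathcal C^\lambda)\ge n/2$ by Lemma 4(c).

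*The case $w\ge1/\varepsilon$.* Put $A=\varepsilon^{-1/8}$. Let $\nu$ be the largest power of two not exceeding $(\bar wn)^{2/3}$, and let $h$ be the smallest power of two not below $A^2/\bar p$. Put $\ell=\lceil A^4n^2/\nu^2\rceil$. Since $\bar w\ge1/\varepsilon$,

$$h\le\nu\le n,\qquad\frac\nu h\le\frac{\bar w}{A^2},\qquad n_3p\le\frac1h,\qquad\sqrt{n\sqrt\ell}\lesssim\frac hA.\tag{4.1}$$

In the construction, we omit the zero components of $(\mathcal B^\lambda,\mathcal C^\lambda)$. Obtain $\bar{\mathcal B}$ from $\mathcal B^\lambda$ by replacing each slice of odd index $i<\nu$ by its predecessor. Merging increments $a,b$ saves $|a|+|b|-|a+b|\ge0$ in total variation. Before scaling by $\lambda$, this saving has mean $\theta\,\mathbb E\min\{|\xi|,|\xi'|\}$, where $\xi'$ is an independent copy of $\xi$. Since $\nu\ge n^{2/3}/2$, truncation and Hoeffding's inequality give, with high probability,

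$$\|\nabla_1\bar{\mathcal B}\|_1\le\|\nabla_1\mathcal B^\lambda\|_1-K^{-C}\nu.\tag{4.2}$$

Define $\bar{\mathcal C}(:,j)=\mathcal C^\lambda(:,\ell\lfloor j/\ell\rfloor)$, $\Xi=\mathcal B^\lambda-\bar{\mathcal B}$ and $\Upsilon=\mathcal C^\lambda-\bar{\mathcal C}$. Then

$$\mathcal M=\bar{\mathcal B}*\mathcal C^\lambda+(\Xi/A)*(A\bar{\mathcal C})+\Xi*\Upsilon.\tag{4.3}$$

By Lemma 4(a), the factors in the second term have total variation $O(\nu/A+An/\sqrt\ell)=O(\nu/A)$. The factors in the first two terms have total squared norm $O(A^2n^2)$. The last term is supported in the first $\nu$ rows and has entries $O(\sqrt\ell)$. We only need to interpolate it on $\Omega$.

By (4.1) and coupling, the spatial positions of the observations lie in a Bernoulli($1/h$) set $\Omega'$. Divide the first $\nu$ rows into $\nu/h$ dyadic bands of height $h$. For a point of $\Omega'$ in a band, take the largest dyadic subinterval of the band that contains its row and no other point of its column. Label the point by the length $d$ of this interval.

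A given column has a point of label $d$ in a given band with probability at most $d/h$. For $d<h$, this is because two points must lie in one dyadic interval of length $2d$. By Chernoff's inequality, with high probability, every column has at most $k\lesssim1$ points in each band, and each band has $O(nd/h)$ points of label $d$.

Fix a band and a label $d$. Form a random set by including each dyadic interval of length $d$ in the band with probability $1/(k+1)$. A point of label $d$ is the only point of its column in this set with probability at least $1/(e(k+1))$. Hence there are $O(1)$ such sets $S$ that together isolate all points of label $d$. Assign each point to one set that isolates it.

Let $c_S$ be the row of tubes whose $j$th tube equals $(\Xi*\Upsilon)(i,j)$ if $(i,j)$ is assigned to $S$, and is zero otherwise. Regard $\mathbf 1_S$ as a column of identity and zero tubes. By isolation, the sum of $\mathbf 1_S*c_S$ over all bands, labels and sets agrees with $\Xi*\Upsilon$ on $\Omega'$. It has $O(\nu/h)$ terms, and

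$$\|\nabla_1\mathbf 1_S\|_1\le2h/d,\qquad\|c_S\|_1\lesssim\sqrt\ell\,nd/h.$$

Multiply $\mathbf 1_S$ by $(d/h)\sqrt{n\sqrt\ell}$ and divide $c_S$ by the same number. By (4.1), this component has total variation $O(h/A)$ and squared norm $O(n\sqrt\ell\,h)$. The totals over all these components are $O(\nu/A)$ and $O(A^2n^2)$.

Together with the first two terms of (4.3), they form a feasible pair of width $2r+O(\bar w/A^2)\le w$. By (4.2), its objective is at most

$$J(\mathcal B^\lambda,\mathcal C^\lambda)-K^{-C}\nu+O(\nu/A)+O(\kappa A^2n^2).$$

Since $\kappa A^2n^2\le\nu/A$ and $A=K^{C_0/8}$, this is smaller than $J(\mathcal B^\lambda,\mathcal C^\lambda)$. $\square$

## 5 Concluding Remark

Under H1–H3, Theorems 9 and 11 determine the sampling threshold of (2.2), up to powers of $K$, at the correct width and at every width $w\ge K^{C_0}$. For the remaining widths $r<w<K^{C_0}$, only the sufficient condition has been proved. The exponent $C_0$ has not been optimized, so the results describe scaling with $n$ and do not give sample counts for small images.

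The theorems concern global minimizers, exact observations and differences along one direction in each factor. They do not show that PAM finds a global minimizer, and they do not cover the two-dimensional factor TV used for videos in [9]. Both questions remain open here.
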